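\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}

\begin{document}

\begin{center}
{\Large \textbf{Short proofs of universality for shallow neural networks on a topological space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Ismailov proved a universal approximation theorem for shallow networks with inputs from an arbitrary topological space and an arbitrary Tauber-Wiener activation function. We deduce this theorem, in full generality, from the subadditivity of the distance to a linear space. For continuous activation functions we give a second proof, which assumes only that the activation is not a polynomial. It applies Taylor's formula to an antiderivative of the activation, and needs neither the Leshno-Lin-Pinkus-Schocken theorem nor mollifiers. As an application, we recover universality on locally convex spaces.

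\bigskip

\textit{Mathematics Subject Classifications:} 41A30, 41A65, 68T07

\smallskip

\textit{Keywords:} shallow neural network, universal approximation, topological space, Tauber-Wiener function, nonpolynomial activation, Taylor's formula

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A classical network with one hidden layer is a linear combination of functions $\sigma(\mathbf{w}\cdot\mathbf{x}-\theta)$, where $\sigma:\mathbb{R}\to\mathbb{R}$ is the \textit{activation function}. Such a network sees its input only through the numbers $\mathbf{w}\cdot\mathbf{x}$. One can therefore let the input range over any topological space $X$, after choosing a \textit{basic family} $\mathcal{A}(X)\subset C(X)$ to take the place of the linear functionals. Here $C(X)$ consists of the continuous real functions on $X$. The resulting networks, studied by Ismailov \cite{Ism}, form the linear space
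\[
\mathcal{N}(\sigma)=\operatorname{span}\{\sigma(wf-\theta): f\in\mathcal{A}(X);\ w,\theta\in\mathbb{R}\}.
\]

The main theorem of \cite{Ism} says that these networks approximate every continuous function uniformly on compact sets under two hypotheses. The first, called the $D$-property, is that sums of continuous functions of single members of $\mathcal{A}(X)$ do so. The second, called the Tauber-Wiener (TW) property, is that $\sigma$ is universal on the real line. Our purpose is to simplify the proof of this theorem, and also the longer argument needed to apply it to a continuous nonpolynomial $\sigma$.

\textbf{Related literature:} The proof in \cite{Ism} follows the reduction to one variable used in the Euclidean case by Leshno, Lin, Pinkus and Schocken \cite{Leshno}; see also Chen and Chen \cite{Chen}, where the term ``Tauber-Wiener'' originates, and \cite[Section 3]{Pinkus}. The later vector-valued version \cite[Theorem 2.1]{Ism2} is proved in the same way. Transfer of density by composition with feature maps is also the basis of the work of Kratsios and Bilokopytov \cite{Krat} and of Cuchiero, Schmocker and Teichmann \cite{Cuch}.

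That continuous nonpolynomial functions are TW is proved in \cite{Leshno}, and is traced in \cite{Pinkus} to Schwartz \cite{Sch}. The standard proof \cite{Leshno,Pinkus,Pet} has three stages. For smooth $\sigma$, monomials are obtained by differentiating with respect to the weight. For general $\sigma$, Riemann sums show that the convolutions of $\sigma$ with test functions are limits of networks. Finally, one shows that these convolutions yield all monomials unless $\sigma$ is a polynomial. Proofs by annihilating functionals go back, in this subject, to Cybenko \cite{Cyb}. A recent proof of that kind \cite{Bag} treats squashing activations on topological vector spaces, quoting the finite-dimensional case.

\textbf{Comparison with other proofs:} The theorems below are known; only the proofs are at issue. In \cite{Ism,Ism2}, the target function is first replaced by a sum of $n$ compositions. The permitted error is divided among these, $n$ univariate networks are chosen, and the resulting double sum is estimated. Our proof of Theorem 2.1 considers a single composition and shows that its distance from $\mathcal{N}(\sigma)$ is zero. There is no division of the error and no network to assemble, and no outside result is used. The earlier proof is already elementary, and the gain here is one of economy: the hypotheses play the same roles as before, and distance to a subspace is a standard tool.

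The saving is larger for continuous activations, where the real work lies in verifying the TW property. In \cite{Ism} that work is delegated to \cite{Leshno}. Our proof of Theorem 2.2 replaces the three stages above, together with the passage from $\mathbb{R}$ to $X$, by one use of the Hahn-Banach theorem and one Taylor expansion. It borrows duality from \cite{Cyb}, small weights and the Weierstrass theorem from \cite{Leshno}, and a limit of polynomials of bounded degree from \cite{Pinkus}. The step that shortens the argument is to expand an antiderivative of $\sigma$ whose order is that of the first nonzero moment of the functional. We have not seen this step in the literature on networks. Integrating before taking a generalized derivative is, however, as old as Riemann's theory of trigonometric series, and the link between moments and mean value identities is classical; see Zalcman \cite{Zal}.

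\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Throughout, $X$ is a topological space, with no separation axiom assumed, and compact sets are nonempty. For a real function $h$ on a set $K$, put
\[
\|h\|_K=\sup_{x\in K}|h(x)|\in[0,\infty].
\]
We use a supremum because $\sigma$ may be discontinuous, and even unbounded on bounded intervals.

Let $S$ be the set of finite sums of functions $u\circ f$ with $u\in C(\mathbb{R})$ and $f\in\mathcal{A}(X)$. Since scalars can be absorbed into $u$, this is also the linear span of such functions. The family $\mathcal{A}(X)$ has the \textit{$D$-property} if $\inf_{s\in S}\|g-s\|_K=0$ for all $g\in C(X)$ and all compact $K\subset X$.

A \textit{univariate network} is a linear combination of functions $t\mapsto\sigma(wt-\theta)$ with $w,\theta\in\mathbb{R}$. We call $\sigma$ a \textit{TW function} if, on each interval $[a,b]$, every continuous function is a uniform limit of univariate networks.

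\bigskip

\textbf{Theorem 2.1} (Ismailov \cite[Theorem 2.1]{Ism}). \textit{Let $\mathcal{A}(X)\subset C(X)$ have the $D$-property, and let $\sigma:\mathbb{R}\to\mathbb{R}$ be a TW function, continuous or not. Given $g\in C(X)$, a compact set $K\subset X$ and $\varepsilon>0$, there is a network}
\[
N=\sum_{i=1}^{r}c_i\,\sigma(w_if_i-\theta_i),\qquad f_i\in\mathcal{A}(X),\quad c_i,w_i,\theta_i\in\mathbb{R},
\]
\textit{with $\|g-N\|_K<\varepsilon$.}

\bigskip

\textbf{Proof.} For $h\in C(X)$ put $d(h)=\inf_{N\in\mathcal{N}(\sigma)}\|h-N\|_K$. Since $\mathcal{N}(\sigma)$ is a linear space, $d$ is subadditive and $d(h)\le\|h\|_K$.

Let $u\in C(\mathbb{R})$ and $f\in\mathcal{A}(X)$, and take $[a,b]\supset f(K)$. Every univariate network $\varphi$ satisfies $\varphi\circ f\in\mathcal{N}(\sigma)$, so $d(u\circ f)\le\inf_\varphi\|u-\varphi\|_{[a,b]}=0$. By subadditivity, $d$ vanishes on $S$. Hence
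\begin{equation}
d(g)\le d(g-s)+d(s)\le\|g-s\|_K\qquad\text{for all }s\in S, \tag{2.1}
\end{equation}
and the $D$-property gives $d(g)=0$. \hfill$\square$

\bigskip

\textbf{Remark.} Inequality (2.1) holds for every basic family. If the TW function $\sigma$ is continuous, then $\mathcal{N}(\sigma)\subset S$, so each $g$ is at exactly the same distance from $\mathcal{N}(\sigma)$ as from $S$. For such $\sigma$ the $D$-property is thus necessary. The TW hypothesis cannot be weakened either, since it is the conclusion of the theorem when $X=\mathbb{R}$ and $\mathcal{A}(X)$ consists of the identity map.

\bigskip

A polynomial is never a TW function, because its univariate networks lie in a finite-dimensional space. The next theorem therefore contains the continuous case of Theorem 2.1. Its proof does not use Theorem 2.1 or any other result about networks. Apart from calculus, it uses the Weierstrass polynomial approximation theorem and the following form of the Hahn-Banach theorem: if a vector $g$ of a normed space lies outside the closure of a subspace, then some bounded linear functional vanishes on the subspace but not at $g$.

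\bigskip

\textbf{Theorem 2.2.} \textit{Let $\mathcal{A}(X)\subset C(X)$ have the $D$-property, and let $\sigma$ be continuous and not a polynomial. Then the conclusion of Theorem 2.1 holds.}

\bigskip

\textbf{Proof.} Suppose that the conclusion fails for some $g$ and $K$, and restrict all functions on $X$ to $K$. There is a bounded linear functional $\Lambda$ on $C(K)$ that vanishes on $\mathcal{N}(\sigma)$ but not at $g$. By the $D$-property, $\Lambda(u\circ f)\ne0$ for some $u\in C(\mathbb{R})$ and $f\in\mathcal{A}(X)$. Approximating $u$ by polynomials, we find that $\Lambda(f^k)\neq0$ for some integer $k\ge0$, where $f^0=1$. Fix this $f$ and take the least such $k$.

Integrate $\sigma$ repeatedly to obtain $F\in C^k(\mathbb{R})$ with $F^{(k)}=\sigma$, and put
\[
P_w(t)=w^{-k}\,\Lambda\big(F(t+wf)\big),\qquad w>0,\quad t\in\mathbb{R}.
\]
We may differentiate $k$ times in $t$ under $\Lambda$, because $f$ is bounded on $K$ and the difference quotients of a $C^1$ function converge uniformly on bounded intervals. This gives
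\[
P_w^{(k)}(t)=w^{-k}\,\Lambda\big(\sigma(t+wf)\big)=0.
\]
Thus $P_w$ is a polynomial of degree less than $k$ (the zero polynomial if $k=0$).

For fixed $t$, Taylor's formula gives, uniformly on $K$,
\[
F(t+wf)=\sum_{j=0}^{k}\frac{F^{(j)}(t)}{j!}\,w^jf^j+o(w^k)\qquad (w\to0).
\]
By the choice of $k$, the functional $\Lambda$ annihilates the terms with $j<k$. Therefore
\begin{equation}
\lim_{w\to0}P_w(t)=\frac{\Lambda(f^k)}{k!}\,\sigma(t)\qquad\text{for all }t\in\mathbb{R}. \tag{2.2}
\end{equation}
A pointwise limit of polynomials of degree less than $k$ is again such a polynomial, by Lagrange interpolation at $k$ fixed nodes. Since $\Lambda(f^k)\ne0$, it follows from (2.2) that $\sigma$ is a polynomial, a contradiction. \hfill$\square$

\bigskip

\textbf{Remark.} When $X=\mathbb{R}$ and $\mathcal{A}(X)$ consists of the identity map, Theorem 2.2 says that every continuous nonpolynomial function is TW. So the result that \cite{Ism} imports from \cite{Leshno} has been proved along the way.

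\bigskip

We finish with the application to a real locally convex space $X$, whose continuous dual is denoted by $X^*$. We use the Stone-Weierstrass theorem \cite{Stone} in the following form: if $K$ is compact, a subalgebra of $C(K)$ is dense provided that it contains the constants and separates every pair of points separated by $C(K)$. This follows from the usual Hausdorff version by identifying the points that $C(K)$ does not separate. The verification of the $D$-property by exponentials is the one given in \cite{Ism}.

\bigskip

\textbf{Theorem 2.3} (Ismailov \cite[Theorem 2.2]{Ism}). \textit{Let $K$ be a compact subset of a locally convex space $X$, and let $\sigma$ be continuous and not a polynomial. Then the functions $\sigma(f-\theta)$, with $f\in X^*$ and $\theta\in\mathbb{R}$, span a dense subspace of $C(K)$.}

\bigskip

\textbf{Proof.} The functions $e^f$, $f\in X^*$, include the constant $1$ and are closed under multiplication, so they span an algebra. If $C(K)$ separates $x$ and $y$, then $p(x-y)>0$ for some continuous seminorm $p$ on $X$. The Hahn-Banach extension theorem gives a linear functional $f$ with $|f|\le p$ and $f(x-y)=p(x-y)$. Then $f\in X^*$, and $e^f$ separates $x$ and $y$. The algebra is therefore dense in $C(K)$, so the family $\{f|_K:f\in X^*\}$ has the $D$-property on the space $K$. Apply Theorem 2.2 to this space and family, and absorb each weight $w_i$ into $f_i$. \hfill$\square$

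\end{document}
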